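\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\DeclareMathOperator{\E}{E}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{claim}{Claim}

\title{\Large Near-Optimal Pure Differentially Private Distance Approximation\\ in Every Symmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines, up to polylogarithmic factors, the additive error that two parties need in order to approximate the distance between their vectors $x,y\in\R^d$ in any symmetric norm under pure $\eps$-differential privacy. We use the model of Stausholm (PODS 2021), in which real vectors at $\ell_1$-distance at most 1 are neighbors and all shared randomness is public.

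The answer is $\Lambda/\eps$, for an explicit parameter $\Lambda$ of the norm. We give one non-linear sketch, of size near-linear in $d$, that approximates all symmetric norms at once within a factor $1-\alpha$ and with additive error $\tilde O(\Lambda/\eps)$. For $\eps\le1$ and failure probability at most $10^{-3}$, we prove that every constant-factor approximation has additive error $\Omega(\Lambda/(\eps\sqrt{\log d}))$, even with unlimited interaction and communication. For $\ell_p$-distance, $\Lambda$ is of order $d^{1/p-1/2}$ when $p\le2$ and of order $d^{(p-2)/(2p(p-1))}$ when $p\ge2$.

Under the same assumptions we show that the Euclidean norm is unique. Among norms that ignore signs and give each basis vector length 1, only those equivalent to $\ell_2$ allow both the approximation factor and the additive error to be independent of $d$. Our main tool is an approximate log-convexity inequality for the probability of a single transcript of a private protocol.
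\end{abstract}

\section{Introduction}
By the Johnson-Lindenstrauss Lemma \cite{JL}, a random linear map into few dimensions nearly preserves the Euclidean distance between two vectors. The map does not depend on the data. Parties who never meet can therefore each publish a \emph{sketch} of their vector, and anyone can estimate the distance later. Sketching is not limited to Euclidean distance. Every $\ell_p$-norm with $1\le p\le 2$ has sketches with a number of entries that is independent of the dimension \cite{Indyk}, and the space needed to approximate any symmetric norm in a stream is known up to polylogarithmic factors \cite{BBCKY}.

When the vectors are sensitive, the sketches should be \emph{differentially private} \cite{DMNS}. Privacy forces an additive error on top of the multiplicative one. Kenthapadi et al.~\cite{KKMM} and Stausholm \cite{Stausholm} showed that for Euclidean distance this error need not grow with the dimension. We ask: \emph{Which other distances can be approximated at so small a cost?} and \emph{What is the least additive error for those that cannot?}

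\subsection{Differentially Private Euclidean Sketches}
Stausholm adds Laplacian noise to the sparse transforms of Kane \& Nelson \cite{KN}. We need only the case of one non-zero entry per column, which is the CountSketch matrix of \cite{CCF}.

\begin{theorem}[{\cite[Corollary 2]{Stausholm}}, with sparsity 1]\label{thm:old}
Let each column of the $k\times d$-matrix $S$ hold a single random sign in a random row, independently. Let $\eta,\eta'\sim\operatorname{Lap}(\sigma)^k$ be independent, let $x,y\in\R^d$ and put $V=\norm{x-y}_2^2$. Then
\[
\norm{(Sx+\eta)-(Sy+\eta')}_2^2-4k\sigma^2
\]
is an unbiased estimator for $V$, with variance at most $\frac2kV^2+16\sigma^2V+56k\sigma^4$.
\end{theorem}

\begin{note}\label{note:euclid}
For $\sigma=1/\eps$ the sketch $Sx+\eta$ is $\eps$-differentially private for \emph{every} fixed $S$. With $k$ a large constant, it gives a constant-factor approximation of $\norm{x-y}_2$ with additive error $O(1/\eps)$ and any constant failure probability. In \cite{KKMM}, by contrast, a rare bad choice of the projection is charged to the parameter $\delta$ of approximate privacy. Section \ref{sec:approx} shows that for $\ell_1$-distance this difference is worth a factor of order $\sqrt d$.
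\end{note}

\subsection{New Contributions}
A norm on $\R^d$ is \emph{absolute} if it is invariant under sign changes, and \emph{symmetric} if it is also invariant under permutations. We always normalize so that $\norm{e_i}=1$ for all $i$. For a symmetric norm let $\varphi(m)=\norm{e_1+\dots+e_m}$ and define
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{1\le m\le n\le d}\ \min\left\{\varphi(m),\ \frac{\varphi(m)^2}{m}\cdot\frac{\sqrt n}{\varphi(n)}\right\}.
\end{equation}
The notation $\tilde O$ hides factors polynomial in $1/\alpha$ and $\log(d/\beta)$, which do not depend on the norm. Our first result is a single sketch for all symmetric norms.

\begin{theorem}\label{thm:upper}
For any $\eps>0$, $0<\alpha,\beta<1/2$ and integer $d\ge1$ there is a sketch for vectors in $\R^d$ with the following properties.
\begin{enumerate}
\item It is $\eps$-differentially private for every value of the public randomness.
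\item From the sketches of $x$ and $y$ one can compute a vector $\hat z$ such that, with probability at least $1-\beta$, every symmetric norm satisfies
\[
(1-\alpha)\norm{x-y}-\tilde O(\Lambda/\eps)\le\norm{\hat z}\le\norm{x-y}.
\]
\item It consists of $\tilde O(d)$ numbers.
\end{enumerate}
\end{theorem}

The lower bounds apply to all two-party protocols, with any number of rounds and any amount of communication. A protocol is \emph{$(D,\lambda)$-accurate} if on every input, with probability at least $1-10^{-3}$, its output lies between $\norm{x-y}/D-\lambda$ and $\norm{x-y}+\lambda$. Here $D\ge1$.

\begin{theorem}\label{thm:lower}
Let $\eps\le1$. Every $\eps$-differentially private $(D,\lambda)$-accurate protocol for a symmetric norm on $\R^d$ has
\[
\lambda=\Omega\left(\frac{\Lambda}{\eps D^2\sqrt{\log (2d)}}\right).
\]
For the $\ell_p$-norm, $\sqrt{\log (2d)}$ can be replaced by $\sqrt p$.
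\end{theorem}

\begin{corollary}\label{cor:lp}
Let $\eps\le1$, fix $D>1$, and let $\lambda^*$ be the least additive error of an $\eps$-differentially private protocol with approximation factor $D$. Up to factors polylogarithmic in $d$,
\[
\eps\lambda^*=\begin{cases}
d^{\,1/p-1/2}&\text{for $\ell_p$ with $1\le p\le2$,}\\[2pt]
d^{\,(p-2)/(2p(p-1))}&\text{for $\ell_p$ with $2\le p<\infty$,}\\[2pt]
\min\{k,\sqrt d\}&\text{for the sum of the $k$ largest absolute values.}
\end{cases}
\]
\end{corollary}

The exponent vanishes at $p=2$ and at no other finite $p$. This is part of a more general fact, which does not need permutation invariance.

\begin{theorem}\label{thm:euclid}
Let $\eps\le1$. Suppose that an absolute norm on $\R^d$ has an $\eps$-differentially private $(D,\lambda)$-accurate protocol, and put $L=D\eps\lambda$. Then, for a universal constant $C$ and all $z\in\R^d$,
\[
D^{-2}e^{-CL}\norm z_2\le\norm z\le L\norm z_2 .
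\]
Consequently, a family of absolute norms has such protocols with $D$ and $\eps\lambda$ bounded if and only if the norms are uniformly equivalent to the Euclidean norm.
\end{theorem}

We point out the following consequences and limitations.
\begin{itemize}
\item For constant $D>1$, interaction improves on sketches by at most a polylogarithmic factor, in every symmetric norm.
\item Adding noise to every coordinate gives additive error of about $d^{1/p}/\eps$ for $\ell_p$. Theorem \ref{thm:upper} improves on this polynomially for every finite $p$. For example, the error is about $\sqrt d/\eps$ for $\ell_1$, and about $d^{1/12}/\eps$ for both $\ell_3$ and $\ell_4$.
\item Without privacy, $\ell_1$ and $\ell_2$ both have sketches of constant size. With pure privacy their additive errors differ by a factor of order $\sqrt d$.
\item The lower bounds concern pure privacy and real-valued inputs. We do not claim them for approximate privacy or for integer inputs. Our sketch is not linear and does not reduce the dimension.
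\end{itemize}

The form of $\Lambda$ has a simple explanation. Take $\eps=1$, and suppose that $x-y$ has $m$ entries of size $a$ among $n$ entries of size $b\ll a$. If $a\gg1$, the large entries remain visible after noise is added to each coordinate. Otherwise we count them through Euclidean distances between non-linear features of $x$ and $y$. This gives a signal $a^2m$ against a noise $b\sqrt n$. The lower bound shows that no protocol does better, and (\ref{eq:Lambda}) records the largest norm that can be hidden in this way.

Section \ref{sec:tech} states two technical lemmas. We prove Theorem \ref{thm:upper} in Section \ref{sec:sketch}, and Theorems \ref{thm:lower} and \ref{thm:euclid} in Section \ref{sec:lower}. Section \ref{sec:compare} derives Corollary \ref{cor:lp} and compares pure with approximate privacy.

\section{Related Work}
\subsection{Sketching Norms without Privacy}
Indyk \& Woodruff \cite{IW} estimate frequency moments by counting the entries of each magnitude, and B{\l}asiok et al.~\cite{BBCKY} extend this to all symmetric norms. We use the same reduction to counts, but obtain the counts in a different way. Andoni et al.~\cite{AKR} show that a norm has constant-size sketches with constant approximation exactly when it embeds linearly into $\ell_p$ for $p<1$ with constant distortion. Theorem \ref{thm:euclid} is a private counterpart for absolute norms, and the class is much smaller. Johnson \& Naor \cite{JN} study how far linear dimension reduction forces a norm to be Euclidean.

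\subsection{Differentially Private Sketches}
The closest works are \cite{KKMM,Stausholm}, which treat Euclidean distance. Private sketches with public hash functions are also known for set difference \cite{PS} and for frequency estimation \cite{PT,Zhao}. Mir et al.~\cite{Mir} estimate the cropped second moment $\sum_i\min\{z_i^2,\tau\}$ of an integer vector. The same quantity controls the noise in our counts. We know of no earlier tight bound for a general $\ell_p$-norm or symmetric norm in our model.

\subsection{When Data is Held by a Curator}
A curator who sees both vectors can release any of our norms with additive error $O(1/\eps)$, so the work in that model concerns space, or releasing many values. Blocki et al.~\cite{BBDS} and Wang et al.~\cite{WPS} obtain privacy from a secret projection. Braverman et al.~\cite{BMWZ} release all symmetric norms of a stream under approximate privacy. They release noisy values for large entries and noisy counts for small ones, and we borrow this division. In our setting nobody holds $x-y$, and obtaining the counts is the main difficulty. Aamand et al.~\cite{ACS} study mixed multiplicative and additive error under continual release.

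\subsection{Lower Bounds}
McGregor et al.~\cite{MMPRTV} prove that private two-party protocols for the Hamming distance of $d$-bit strings have additive error $\tilde\Omega(\sqrt d)$. Computational and quantum versions are studied in \cite{HMST,AK}. That bound does not survive a constant approximation factor, since Hamming distance is a squared Euclidean distance and Theorem \ref{thm:old} applies.

Like \cite{MMPRTV}, we use the product form of transcript probabilities. Hiding large coordinates among small ones is the standard hard instance for $\ell_p$ in communication complexity \cite{BJKS}. Comparing the weight of one rectangle under three distributions is an idea of Chakrabarti \& Regev \cite{CR}. Our inequality and its proof are different from theirs. The proof uses a classical heat-flow identity for Fisher information \cite{BE}.

\section{Preliminaries}
\subsection{Notation}
We write $z=x-y$, and $z^*_1\ge\dots\ge z_d^*$ for the sorted absolute values of its entries. Let
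\[
N(a)=\#\{i:|z_i|\ge a\},\qquad Q(a)=\sum_i\min\{z_i^2,a^2\}.
\]
Logarithms are natural, and $c,C$ denote positive universal constants. All functions of the inputs are assumed measurable.

\subsection{Differential Privacy}
Vectors $x,x'\in\R^d$ are \emph{neighboring} if $\norm{x-x'}_1\le1$. In a \emph{protocol}, one party holds $x$ and the other holds $y$. They use private randomness and public randomness $R$ to produce a transcript $\pi$. The output is a function of $(R,\pi)$. Releasing one sketch each is a special case.

\begin{definition}[\cite{DMNS,MMPRTV}]
A protocol is \emph{$\eps$-differentially private} if for every $R$ and $\pi$, replacing either input by a neighbor changes $\Pr[\pi\mid x,y,R]$ by a factor of at most $e^\eps$.
\end{definition}

We treat transcripts as discrete. For real-valued messages, read probabilities as densities and sums over transcripts as integrals.

A map $\Phi$ has \emph{sensitivity at most 1} if $\norm{\Phi(x)-\Phi(x')}_1\le\norm{x-x'}_1$ for all $x,x'$. A sketch is \emph{$\eps$-smooth} if, for every $R$, the logarithm of its density changes by at most $\eps\norm{x-x'}_1$ when $x$ is replaced by $x'$. An $\eps$-smooth sketch is $\eps$-differentially private. Adding $\operatorname{Lap}(\sigma)$ noise to each entry of a map of sensitivity at most 1 gives a $1/\sigma$-smooth sketch. The parameters add up when sketches with independent noise are released together.

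\subsection{Absolute and Symmetric Norms}
We use two standard facts \cite[Chapter IV]{Bhatia}. First, an absolute norm is monotone in the absolute values of the entries. In particular $\norm z_\infty\le\norm z\le\norm z_1$. Second, if $\sum_{i\le k}v_i^*\le\sum_{i\le k}w_i^*$ for all $k$, then $\norm v\le\norm w$ for every symmetric norm (Ky Fan dominance).

For a symmetric norm, monotonicity gives $z_n^*\le\norm z/\varphi(n)$. Taking $m=n=1$ in (\ref{eq:Lambda}) shows that $\Lambda\ge1$.

\section{Technical Results}\label{sec:tech}
The best dimension $k$ in Theorem \ref{thm:old} depends on the unknown distance. If logarithmic factors are ignored, one can simply try all scales.

\begin{lemma}\label{lem:scales}
Let $\Phi$ have sensitivity at most 1 and take finitely supported vectors as values. Let $M\ge2$, $0<\eps'\le1$ and $0<\beta'<1/2$. There are a number $\sigma=O(\log^2(M/\beta')/\eps')$ and an $\eps'$-smooth sketch of $O(M\log(M/\beta'))$ numbers with the following property. If $V=\norm{\Phi(x)-\Phi(y)}_2^2\le M$, then with probability at least $1-\beta'$ the sketches of $x$ and $y$ yield an interval of length $O(\sigma\sqrt V+\sigma^2)$ that contains $V$.
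\end{lemma}
\begin{proof}
See Appendix \ref{app:scales}.
\end{proof}

The next lemma is the core of the lower bounds. Fix $a>0$ and $t_1,\dots,t_n\in(0,a^2]$, and put $T=\sum_it_i$. For $\kappa\ge0$ draw, all independently,
\begin{equation}\label{eq:process}
W\text{ uniform on }[0,2a)^n,\qquad \xi_i\sim\mathcal N(0,t_i),\qquad \chi_i\sim\operatorname{Poisson}(\kappa t_i).
\end{equation}
We think of $\xi$ as background noise and of $a\chi$ as rare jumps. Call $f:\R^n\to(0,\infty)$ \emph{regular} if it has period $2a$ in each coordinate and $|\log f(w)-\log f(w')|\le\norm{w-w'}_1$ for all $w,w'$.

\begin{lemma}\label{lem:convex}
There is a universal constant $C_0$ such that for all regular $f$ and $g$, the function $Z(\kappa)=\E[f(W)\,g(W+\xi+a\chi)]$ satisfies
\[
(\log Z)''(\kappa)\ge-C_0e^{C_0a}\,a^4\,T\qquad\text{for all }\kappa\ge0.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:convex}.
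\end{proof}

\begin{note}
The second derivative is a sum over pairs of coordinates, so a term-by-term estimate is quadratic in $T$. The lemma gives a bound that is linear in $T$. Gaussian smoothing makes the Hessians of $\log f$ and $\log g$ bounded below, and small on average. The work lies in passing from these Hessians to jumps that are much longer than the smoothing scale.
\end{note}

\section{Private Sketch for Symmetric Norms}\label{sec:sketch}
We construct a 1-smooth sketch with additive error $\tilde O(\Lambda)$. Applying it to $\eps x$ and dividing $\hat z$ by $\eps$ gives the general case. Throughout, $\gamma=\alpha/4$ and $J=2+\lceil4/\gamma\rceil$.

\subsection{Description of (non-private) Level Counts}
We first express the number of large entries of $x-y$ through two Euclidean distances.

\begin{lemma}\label{lem:features}
Let $a>0$ and $h=a/(J-2)$. There are maps $\Phi_a^+$ and $\Phi_a^-$ of sensitivity at most 1, with finitely supported values, such that $V^\pm=\norm{\Phi_a^\pm(x)-\Phi_a^\pm(y)}_2^2$ satisfy
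\[
V^\pm\le Q(a)\qquad\text{and}\qquad N((1+\gamma)a)\le\frac{2(J+1)^2}{h^2}\,(V^+-V^-)\le N(a).
\]
\end{lemma}
\begin{proof}
For $s\in\R$ let $\tau(s)\in\R^{\Z}$ have entries $\tau(s)_j=\max\{0,1-|s/h-j|\}$. This is the distribution of the randomized rounding of $s/h$ to an integer, and $\norm{\tau(s)-\tau(s')}_1\le2\min\{|s-s'|/h,1\}$. Let $H$ be the symmetric matrix with entries $H_{jl}=1[\,|j-l|\le J\,]$ for $j,l\in\Z$, and define
\[
\Phi_a^\pm(x)=\frac{h}{4J+4}\Big((H\pm I)\,\tau(x_i)\Big)_{i=1,\dots,d}.
\]
The columns of $H\pm I$ have $\ell_1$-norm at most $2J+2$. Hence block $i$ of $\Phi_a^\pm(x)-\Phi_a^\pm(y)$ has $\ell_1$-norm at most $\min\{|z_i|,h\}$. This proves the sensitivity bound, and also $V^\pm\le Q(a)$.

Put $u_i=\tau(x_i)-\tau(y_i)$. Since $\tau(s)$ is supported on two consecutive integers, $\tau(s)^\top H\tau(s)=1$. Therefore
\[
\tfrac18\left(\norm{(H+I)u_i}_2^2-\norm{(H-I)u_i}_2^2\right)=\tfrac12u_i^\top Hu_i=1-\tau(x_i)^\top H\tau(y_i).
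\]
The right-hand side is the probability that independent roundings of $x_i/h$ and $y_i/h$ differ by more than $J$. Rounding moves a number by less than 1. So this probability is 0 if $|z_i|\le(J-2)h=a$, and it is 1 if $|z_i|\ge(J+2)h$. As $(J+2)h\le(1+\gamma)a$, summing over $i$ finishes the proof.
\end{proof}

\subsection{Private Level Counts}
Let $\rho=4\log(4d/\beta)$, $A=2\rho/\gamma$ and $a_j=(1+\gamma)^j/d$ for $j\ge0$. Level $j$ is \emph{small} if $a_j<A$. There are $\ell=\tilde O(1)$ small levels. The sketch of $x$ has two parts:
\begin{itemize}
\item the vector $x+\eta$, where $\eta\sim\operatorname{Lap}(2)^d$;
\item for each small level $j$, the sketches of Lemma \ref{lem:scales} for $\Phi_{a_j}^+$ and $\Phi_{a_j}^-$, with $M=dA^2$, $\eps'=1/(4\ell)$ and $\beta'=\beta/(4\ell)$.
\end{itemize}
Each part is $1/2$-smooth, and together they contain $\tilde O(d)$ numbers.

\begin{lemma}\label{lem:counts}
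From the sketches of $x$ and $y$ one can compute integers $\hat N_j$ such that, with probability at least $1-\beta$, for all $j\ge0$,
\[
N(a_{j+1})-b_j\le\hat N_j\le N(a_j).
\]
Here $b_j=\tilde O\big((\sqrt{Q(a_j)}+1)/a_j^2\big)$ for small levels and $b_j=0$ for all other levels.
\end{lemma}
\begin{proof}
Let $w$ be the difference of the first parts. With probability at least $1-\beta/2$, all $2d$ noise variables are at most $\rho/2$ in absolute value, and then $\norm{w-z}_\infty\le\rho$. For $a_j\ge A$ put $\hat N_j=\#\{i:|w_i|\ge a_j+\rho\}$. This lies between $N(a_j+2\rho)$ and $N(a_j)$, and $a_j+2\rho\le a_{j+1}$.

For a small level, $V^\pm\le Q(a_j)\le M$. With probability at least $1-\beta/2$, all $2\ell$ intervals from Lemma \ref{lem:scales} are as promised. They give an interval of length $\tilde O((\sqrt{Q(a_j)}+1)/a_j^2)$ around the middle quantity in Lemma \ref{lem:features}. Let $\hat N_j$ be its left endpoint, rounded up. Rounding preserves the upper bound because $N(a_j)$ is an integer.
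\end{proof}

\subsection{Summing Up}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Only item 2 remains. Define $\hat z_i=\max\{a_j:\hat N_j\ge i\}$ for $i=1,\dots,d$, with $\hat z_i=0$ if there is no such $j$. This vector is non-increasing. Assume the event of Lemma \ref{lem:counts}, which does not depend on the norm. Then $\hat z_i\le z_i^*$ for all $i$, so $\norm{\hat z}\le\norm z$.

For the other direction, fix a symmetric norm and put $r=\norm z$. The entries with $z_i^*<a_1$ have total norm at most $da_1\le2$. Assign every other index $i$ to the level $j$ with $a_{j+1}\le z_i^*<a_{j+2}$. Then $N(a_{j+1})\ge i$. Call level $j$ \emph{bad} if $b_j>\gamma N(a_{j+1})>0$, and \emph{good} otherwise. Only small levels can be bad.

\emph{Good levels.} If $i$ is assigned to a good level $j$, then $\hat N_j\ge(1-\gamma)i$. Hence $z_i^*\le(1+\gamma)^2v_i$, where $v_i:=\hat z_{\lceil(1-\gamma)i\rceil}$. Since $\hat z$ is non-increasing,
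\[
\sum_{i\le k}v_i\le\int_0^k\hat z_{\lceil(1-\gamma)s\rceil}\,ds\le\frac1{1-\gamma}\sum_{i\le k}\hat z_i\qquad\text{for all }k.
\]
By Ky Fan dominance, the entries assigned to good levels have total norm at most $\frac{(1+\gamma)^2}{1-\gamma}\norm{\hat z}$.

\emph{Bad levels.} Let $j$ be bad, and put $a=a_j$ and $m=N(a_{j+1})$. The entries assigned to $j$ have norm at most $2a\varphi(m)$, and badness means that $a^2m\le\tilde O(\sqrt{Q(a)}+1)$. Let
\[
\psi_m=\max_{m\le n\le d}\frac{\sqrt n}{\varphi(n)},\qquad\Lambda_m=\frac{\varphi(m)^2}{m}\psi_m\ge\frac{\varphi(m)}{\sqrt m}.
\]
We have $(z_n^*)^2\le r^2\psi_m^2/n$ for $n\ge m$, and $a\le z_m^*$. Thus
\[
Q(a)\le ma^2+\sum_{n>m}(z_n^*)^2\le r^2\psi_m^2(1+\log d).
\]
Multiplying the badness inequality by $\varphi(m)^2/m$ now gives
\[
(a\varphi(m))^2\le\tilde O(r\Lambda_m+\Lambda_m^2).
\]
We also have $a\varphi(m)\le A\varphi(m)$. By (\ref{eq:Lambda}), at least one of $\varphi(m)$ and $\Lambda_m$ is at most $\Lambda$. In both cases $a\varphi(m)\le\tilde O(\Lambda+\sqrt{r\Lambda})$.

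Adding the contributions of all entries, and using that there are at most $\ell$ bad levels, we get
\[
r\le\frac{(1+\gamma)^2}{1-\gamma}\norm{\hat z}+\tilde O\big(\Lambda+\sqrt{r\Lambda}\big)\le\frac{(1+\gamma)^2}{1-\gamma}\norm{\hat z}+\gamma r+\tilde O(\Lambda).
\]
Since $(1-\gamma)^2/(1+\gamma)^2\ge1-4\gamma=1-\alpha$, the theorem follows.
\end{proof}

\section{Lower Bounds for Private Protocols}\label{sec:lower}
In this section we fix an absolute norm and an $\eps$-differentially private $(D,\lambda)$-accurate protocol, with $\eps\le1$. Put $L=D\eps\lambda$.

\subsection{Description of Transcripts}
Let two input distributions, independent of $R$, induce transcript distributions $P_0$ and $P_1$ for each value of $R$. We call them \emph{confusable} if
\[
\E_R\sum_\pi\sqrt{P_0(\pi)P_1(\pi)}\ge0.12 .
\]

\begin{lemma}\label{lem:test}
Suppose that $\norm{x-y}\le r_0$ under one input distribution and $\norm{x-y}\ge r_1$ under another, each with probability at least $1-1/500$. If they are confusable, then $r_1\le D(r_0+2\lambda)$.
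\end{lemma}
\begin{proof}
Otherwise, comparing the output with $r_0+\lambda$ identifies the distribution with error probability at most $0.003$ in each case. Apply Cauchy-Schwarz separately to the two outcomes of this test. The sum above is then at most $2\sqrt{0.003}<0.11$.
\end{proof}

\begin{lemma}\label{lem:rect}
Fix $R$ and a transcript $\pi$ that is possible for some input. There are positive functions $f_\pi$ and $g_\pi$, whose logarithms are $\eps$-Lipschitz with respect to $\norm\cdot_1$, such that for all $x,y$,
\[
f_\pi(x)g_\pi(y)\le\Pr[\pi\mid x,y,R]\le e^{2\eps}f_\pi(x)g_\pi(y).
\]
\end{lemma}
\begin{proof}
Grouping the message probabilities by sender gives $\Pr[\pi\mid x,y,R]=f(x)g(y)$. By privacy, $f$ is positive everywhere and $|\log f(x)-\log f(x')|\le\eps\lceil\norm{x-x'}_1\rceil$. Put
\[
\log f_\pi(x)=\inf_{x'}\big(\log f(x')+\eps\norm{x-x'}_1\big).
\]
This function is $\eps$-Lipschitz and lies between $\log f-\eps$ and $\log f$. Treat $g$ in the same way.
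\end{proof}

\subsection{Two Hard Distributions}
The first distribution proves one half of Theorem \ref{thm:euclid}.

\begin{lemma}\label{lem:cube}
For all $z\in\R^d$ we have $\norm z\le L\norm z_2$. In particular, $L\ge1$.
\end{lemma}
\begin{proof}
Scale so that $\norm z_2=1/\eps$. Let $x=(s_iz_i)_i$ for independent uniform signs $s_i$. Compare the inputs $(x,x)$ and $(x,-x)$, with transcript distributions $P_+$ and $P_-$.

The variables $U_\pm=\log f_\pi(x)+\log g_\pi(\pm x)$ have the same mean $u$. Changing $s_i$ changes them by at most $c_i=4\eps|z_i|$. By Jensen's inequality and the bounded differences inequality \cite{McD},
\[
e^u\le\E e^{U_\pm}\le e^{u+\sum_ic_i^2/8}=e^{u+2}.
\]
Lemma \ref{lem:rect} gives $P_-(\pi)\ge e^{-4}P_+(\pi)$, so $\sum_\pi\sqrt{P_+(\pi)P_-(\pi)}\ge e^{-2}>0.12$. Lemma \ref{lem:test}, with $r_0=0$ and $r_1=2\norm z$, yields $\norm z\le D\lambda=L\norm z_2$.
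\end{proof}

The second distribution hides jumps in Gaussian noise. Take $a>0$, a set of $n$ coordinates, and $t_i\in(0,a^2/32]$ for each of them. Let $\omega(s)$ be the distance from $s$ to $2a\Z$. With $W,\xi,\chi$ as in (\ref{eq:process}), let $\mu_\kappa$ be the distribution of
\[
x_i=\omega(W_i)/\eps,\qquad y_i=\omega(W_i+\xi_i+a\chi_i)/\eps .
\]
All other coordinates of $x$, $y$ and $\xi$ are set to 0.

\begin{lemma}\label{lem:jumps}
The distributions $\mu_\kappa$ have the following properties.
\begin{enumerate}
\item Under $\mu_0$, we have $\norm{x-y}\le\norm\xi/\eps$.
\item Under $\mu_\kappa$, the events $|x_i-y_i|\ge a/(4\eps)$ are independent, and event $i$ has probability at least $\frac1{10}\min\{1,\kappa t_i\}$.
\item If $C_0e^{C_0a}a^4\kappa^2T\le1/2$, then $\mu_0$ and $\mu_\kappa$ are confusable.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds because $\omega$ is 1-Lipschitz.

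For item 2, note that $\omega(s+a)=a-\omega(s)$. So event $i$ occurs if $\chi_i$ is odd, $|a-2\omega(W_i)|\ge a/2$ and $|\xi_i|\le a/4$. These three conditions are independent. Their probabilities are $(1-e^{-2\kappa t_i})/2$, exactly $1/2$, and at least $1/2$. Finally, $(1-e^{-2s})/8\ge\frac1{10}\min\{1,s\}$ for $s\ge0$.

For item 3, fix $R$ and let $P_\kappa$ be the transcript distribution under $\mu_\kappa$. For a possible transcript $\pi$, the functions $w\mapsto f_\pi(\omega(w)/\eps)$ and $w\mapsto g_\pi(\omega(w)/\eps)$ are regular, where $\omega$ acts on each coordinate. Let $Z$ be the corresponding function from Lemma \ref{lem:convex}. That lemma gives
\[
\log Z(\kappa/2)\le\tfrac12\big(\log Z(0)+\log Z(\kappa)\big)+\tfrac18\kappa^2C_0e^{C_0a}a^4T,
\]
and the last term is below $0.1$. By Lemma \ref{lem:rect},
\[
\sqrt{P_0(\pi)P_\kappa(\pi)}\ge\sqrt{Z(0)Z(\kappa)}\ge e^{-0.1}Z(\kappa/2)\ge e^{-2.1}P_{\kappa/2}(\pi).
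\]
Summing over $\pi$ gives at least $e^{-2.1}>0.12$.
\end{proof}

\subsection{Symmetric Norms}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\zeta_1,\zeta_2,\dots$ be independent standard Normal variables and put
\[
\Gamma=\max_{n\le d}\ \frac{\E\norm{\zeta_1e_1+\dots+\zeta_ne_n}}{\varphi(n)} .
\]
Then $1/2\le\Gamma\le\E\max_{i\le d}|\zeta_i|\le\sqrt{2\log(2d)}$. For $\ell_p$ we also have $\Gamma\le(\E|\zeta_1|^p)^{1/p}\le\sqrt p$. It therefore suffices to show that $L\ge c\Lambda/(D\Gamma)$.

Let $m\le n$ attain the maximum in (\ref{eq:Lambda}). Then
\[
\Lambda=\varphi(m)\min\{1,\theta\},\qquad\text{where }\theta=\frac{\varphi(m)\sqrt n}{m\,\varphi(n)}.
\]
If $n\le10^5$, then $\Lambda\le10^5$, and the claim follows from $L\ge1$. Otherwise use Lemma \ref{lem:jumps} on $n$ coordinates with all $t_i$ equal to $t$, where
\[
a=\min\Big\{1,\frac{c_1\theta}{D\Gamma}\Big\},\qquad\sqrt t=\frac{a\,\varphi(m)}{10^5D\,\Gamma\varphi(n)},\qquad\kappa=\frac{10^5m}{nt},
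\]
and $c_1$ is a small constant. Note that $t\le a^2/32$. We have $a\le1$ and
\[
a^4\kappa^2T=10^{20}(aD\Gamma/\theta)^2\le10^{20}c_1^2,
\]
so $\mu_0$ and $\mu_\kappa$ are confusable if $c_1$ is small enough.

Since $\E\norm\xi\le a\varphi(m)/(10^5D)$, Markov's inequality shows that under $\mu_0$ we may take $r_0=a\varphi(m)/(200D\eps)$ in Lemma \ref{lem:test}.

Under $\mu_\kappa$, the number of coordinates with $|x_i-y_i|\ge a/(4\eps)$ is a sum of independent indicators. Its mean is at least $\frac1{10}\min\{n,10^5m\}\ge\max\{m/10,10^4\}$. By Chebyshev's inequality it is at least $m/20$, except with probability $4\cdot10^{-4}$. The triangle inequality gives $\varphi(\lceil m/20\rceil)\ge\varphi(m)/20$, so we may take $r_1=a\varphi(m)/(80\eps)$.

Lemma \ref{lem:test} now says that $a\varphi(m)/80\le a\varphi(m)/200+2L$. Hence $L\ge a\varphi(m)/300\ge c\Lambda/(D\Gamma)$.
\end{proof}

\subsection{Absolute Norms}
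\begin{proof}[Proof of Theorem \ref{thm:euclid}]
Lemma \ref{lem:cube} is the upper bound on $\norm z$. For the lower bound, let $\norm z=1$ and put $M=\norm z_2$. We must show that $M\le D^2e^{CL}$. Since $L\ge1$, we may assume that $M\ge16L^2$.

Split the vector $(\zeta_iz_i)_i$ according to whether $|\zeta_i|\le\sqrt M$. The first part has norm at most $\sqrt M$, by monotonicity. We bound the second part by Lemma \ref{lem:cube}, using $\E\big[\zeta_i^2\,1[|\zeta_i|>\sqrt M]\big]\le\E\zeta_i^6/M^2=15/M^2$. This gives
\[
\E\norm{(\zeta_iz_i)_i}\le\sqrt M+4L\le2\sqrt M .
\]
Use Lemma \ref{lem:jumps} on the support of $z$, with
\[
a=16L,\qquad\sqrt{t_i}=\frac{|z_i|}{1000D\sqrt M},\qquad T=\frac{M}{10^6D^2},\qquad\kappa=\frac{100}T.
\]
As $|z_i|\le1$ and $M\ge16$, we have $t_i\le a^2/32$ and $\kappa t_i=100z_i^2/M^2\le1$.

We have $\E\norm\xi\le1/(500D)$. So under $\mu_0$, except with probability $1/500$, the distance is at most $1/(D\eps)\le\lambda$. Under $\mu_\kappa$, except with probability $e^{-\kappa T/10}=e^{-10}$, some coordinate of $x-y$ has absolute value at least $a/(4\eps)=4D\lambda$, and then $\norm{x-y}\ge4D\lambda$.

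Since $4D\lambda>D(\lambda+2\lambda)$, Lemma \ref{lem:test} shows that the two distributions are not confusable. By item 3 of Lemma \ref{lem:jumps},
\[
\frac12<C_0e^{C_0a}a^4\kappa^2T=C_0e^{16C_0L}(16L)^4\cdot\frac{10^{10}D^2}{M}.
\]
Thus $M\le D^2e^{CL}$.

The two bounds prove the ``only if'' part of the last statement. For the ``if'' part, rescale the estimate of $\norm{x-y}_2$ from Note \ref{note:euclid} by the constant of equivalence.
\end{proof}

\section{Comparison}\label{sec:compare}
\subsection{Comparing Norms}
\begin{proof}[Proof of Corollary \ref{cor:lp}]
By Theorems \ref{thm:upper} and \ref{thm:lower} it suffices to compute $\Lambda$. For $\ell_p$,
\[
\Lambda=\max_{m\le n\le d}\min\big\{m^{1/p},\ m^{2/p-1}n^{1/2-1/p}\big\}.
\]
If $p\le2$, the best choice is $n=m=d$, which gives $d^{1/p-1/2}$. If $p\ge2$, the best choice of $n$ is $d$. The first term then increases with $m$, the second does not increase, and they meet at $m_0=d^{(p-2)/(2(p-1))}$. So $\lfloor m_0\rfloor^{1/p}\le\Lambda\le m_0^{1/p}$.

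For every symmetric norm, $\varphi(m)\le\min\{m,\varphi(n)\}$ implies $\Lambda\le\min\{\varphi(d),\sqrt d\}$. For the sum of the $k$ largest absolute values we have $\varphi(m)=\min\{m,k\}$, and $m=k$, $n=d$ attains this bound.
\end{proof}

Thus $\ell_1$ is the hardest symmetric norm, up to polylogarithmic factors. Among $p\ge2$ the exponent is largest at $p=2+\sqrt2$, and it tends to 0 as $p\to\infty$.

For $\ell_\infty$ and constant $D$, Theorem \ref{thm:euclid} applied to the all-ones vector gives $\lambda=\Omega(\log d/\eps)$. Adding Laplacian noise to each coordinate matches this. Hence the exponential dependence on $L$ in Theorem \ref{thm:euclid} cannot be avoided.

\subsection{Comparing Pure and Approximate Privacy}\label{sec:approx}
For $\ell_1$, Lemma \ref{lem:cube} gives $\lambda\ge\sqrt d/(D\eps)$. This bound disappears if, as in \cite{KKMM}, a bad choice of public randomness may be charged to $\delta$. The construction uses only standard ingredients.

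\begin{lemma}
Let $\eps\le1$ and $0<\alpha,\delta<1/2$. There is a sketch that is $(\eps,\delta)$-differentially private, with probabilities taken also over the released public randomness, and that estimates $\norm z_1$ with error at most $\alpha\norm z_1+O(\log^2(1/\delta)/(\alpha\eps^2))$ with probability at least $1-10^{-3}$.
\end{lemma}
\begin{proof}
Draw public independent uniform offsets $o_i\in[0,1)$. For $j\in\Z$ let $\Phi(x)_{i,j}=1[j\le x_i+o_i]-1[j\le0]$. Then $V=\norm{\Phi(x)-\Phi(y)}_2^2=\norm{\Phi(x)-\Phi(y)}_1$ has mean $\norm z_1$ and variance at most $\norm z_1$.

For neighbors, $V$ is a sum of independent indicators with total mean at most 1. So $\Pr[V\ge s]\le1/s!\le\delta$ for $s=1+\lceil\log_2(1/\delta)\rceil$. Applying Theorem \ref{thm:old} to $\Phi(x)$ with $\sigma=s/\eps$ therefore gives $(\eps,\delta)$-differential privacy. Accuracy follows from two applications of Chebyshev's inequality, with $k=\lceil C/\alpha^2\rceil$.
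\end{proof}

For constant $\eps$ and $\delta=1/\operatorname{poly}(d)$, the additive error for $\ell_1$ is thus $O(\log^2d)$ under approximate privacy and $\Omega(\sqrt d)$ under pure privacy. We leave open the optimal error of two-party protocols for all symmetric norms under approximate privacy, and the least sketch size that attains the error in Theorem \ref{thm:upper}.

\appendix
\section{Omitted Proofs for Technical Lemmas}
\subsection{Proof of Lemma \ref{lem:scales}}\label{app:scales}
For each power of two $k\le3M+993$, release $O(\log(M/\beta'))$ independent copies of $S\Phi(x)+\eta$, with $S$ and $\eta$ as in Theorem \ref{thm:old}. The matrix $S$ has one column for each coordinate of $\Phi$, and only finitely many columns matter for given inputs. Choose $\sigma\ge1$ to be the total number of copies divided by $\eps'$. Since $S$ does not increase $\ell_1$-norms, the whole sketch is $\eps'$-smooth.

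Let $\hat V_k$ be the median of the estimates of dimension $k$. Each estimate is within two standard deviations of $V$ with probability at least $3/4$. By a Chernoff bound, with probability at least $1-\beta'$, all $k$ satisfy
\[
|\hat V_k-V|\le\frac{3V}{\sqrt k}+8\sigma\sqrt V+15\sqrt k\sigma^2\le\frac{4V}{\sqrt k}+31\sqrt k\sigma^2 .
\]
In particular, $\bar V=2\hat V_{64}+497\sigma^2$ satisfies $V+\sigma^2\le\bar V\le3V+993\sigma^2$. Choose the power of two with $k\le\bar V/\sigma^2<2k$. It is one of the released dimensions, and $|\hat V_k-V|\le37\sigma\sqrt{\bar V}$. Output the interval with center $\hat V_k$ and radius $37\sigma\sqrt{\bar V}$. \qed

\subsection{Proof of Lemma \ref{lem:convex}}\label{app:convex}
We work on the torus $(\R/2a\Z)^n$ with the uniform probability measure and its inner product $\langle\cdot,\cdot\rangle$. We write $O^*(X)$ for a quantity of absolute value at most $Ce^{Ca}X$. In particular, $a=O^*(1)$.

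\subsubsection*{Primitives}
Let $\nabla_ih(w)=h(w+ae_i)-h(w)$. A shift by $a$ is its own inverse on the torus, so $\nabla_i$ is self-adjoint and $\nabla_i^2=-2\nabla_i$. Put
\[
\mathcal L=\sum_it_i\nabla_i,\qquad \mathcal P_sh(w)=\E\, h(w+\sqrt s\,\xi).
\]
These operators are self-adjoint and commute, and $Z(\kappa)=\langle e^{\kappa\mathcal L}f,\mathcal P_1g\rangle$. An average of translates of a regular function is regular, so $e^{\kappa\mathcal L}f$ is regular for $\kappa\ge0$. Replacing $f$ by this function, it suffices to prove the bound at $\kappa=0$. From now on $Z$, $Z'$ and $Z''$ denote values at 0.

For $0<s<1$ put
\[
F=\mathcal P_sf,\qquad G=\mathcal P_{1-s}g,\qquad u=\log F,\qquad v=\log G.
\]
Both $F$ and $G$ are smooth and regular, and $\langle F,G\rangle=Z$. Let $\E_\nu$ denote expectation under the density $\nu=FG/Z$. Write $u_{ij}=\partial_i\partial_ju$ and $v_{ij}=\partial_i\partial_jv$.

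\begin{claim}\label{claim:split}
There is an $s\in[1/3,2/3]$ for which
\begin{equation}\label{eq:energy}
\sum_{i,j}t_it_j\E_\nu[u_{ij}^2+v_{ij}^2]\le6T,
\end{equation}
and for which, at every point and for every $c\in\R^n$,
\begin{equation}\label{eq:semiconvex}
\sum_{i,j}t_it_jc_ic_j\,u_{ij}\ge-3\sum_it_ic_i^2,\qquad\sum_{i,j}t_it_jc_ic_j\,v_{ij}\ge-3\sum_it_ic_i^2 .
\end{equation}
\end{claim}
\begin{proof}
Let $\mathcal A=\frac12\sum_jt_j\partial_j^2$, so that $\partial_sF=\mathcal AF$ and $\partial_sG=-\mathcal AG$. Both $F$ and $\partial_iF$ are annihilated by $\partial_s-\mathcal A$. The chain rule therefore gives
\[
(\partial_s-\mathcal A)\frac{(\partial_iF)^2}{F}=-F\sum_jt_j\Big(\partial_j\frac{\partial_iF}F\Big)^2=-F\sum_jt_ju_{ij}^2 .
\]
Put $\mathcal I=\sum_it_i(\partial_iF)^2/F$. As $\mathcal A$ is self-adjoint,
\[
\frac d{ds}\langle\mathcal I,G\rangle=\langle(\partial_s-\mathcal A)\mathcal I,G\rangle=-Z\sum_{i,j}t_it_j\E_\nu u_{ij}^2 .
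\]
Regularity gives $|\partial_iu|\le1$, so $0\le\langle\mathcal I,G\rangle\le ZT$. Hence the integral of $\sum_{i,j}t_it_j\E_\nu u_{ij}^2$ over $s\in[1/3,2/3]$ is at most $T$. By symmetry the same holds for $v$. Some $s$ in this interval thus satisfies (\ref{eq:energy}).

Next, view $F$ as a function on $\R^n$. Up to an additive constant, $u(w)+\sum_iw_i^2/(2st_i)$ equals
\[
\log\int_{\R^n}f(w')\exp\Big(\sum_i\frac{2w_iw_i'-w_i'^2}{2st_i}\Big)\,dw',
\]
which is convex in $w$ by H\"older's inequality. So the Hessian of $u$ is at least $-\operatorname{diag}(1/(st_i))$. Since $s\ge1/3$, this proves (\ref{eq:semiconvex}) for $u$. The same argument with $1-s$ proves it for $v$.
\end{proof}

\subsubsection*{Expanding the Second Derivative}
Fix $s$ as in Claim \ref{claim:split}, and define
\[
A_i=\frac{\nabla_iF}F=e^{\nabla_iu}-1,\qquad B_i=\frac{\nabla_iG}G=e^{\nabla_iv}-1.
\]
Both are $O^*(a)$. We have $Z'=\langle\mathcal LF,G\rangle$ and $Z''=\langle\mathcal L^2F,G\rangle$. Using $\nabla_i=-\frac12\nabla_i^2$ and self-adjointness,
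\[
Z'=-\frac12\sum_it_i\langle\nabla_iF,\nabla_iG\rangle,\qquad Z''=\frac14\sum_{i,j}t_it_j\langle\nabla_i\nabla_jF,\nabla_i\nabla_jG\rangle .
\]
By Jensen's inequality, $4(Z'/Z)^2\le\E_\nu(\sum_it_iA_iB_i)^2$. Therefore
\begin{equation}\label{eq:expand}
4(\log Z)''\ge\sum_{i,j}t_it_j\E_\nu X_{ij},\qquad X_{ij}:=\frac{\nabla_i\nabla_jF}F\cdot\frac{\nabla_i\nabla_jG}G-A_iA_jB_iB_j .
\end{equation}
On the diagonal, $X_{ii}=4A_iB_i-A_i^2B_i^2=O^*(a^2)$. Since $t_i\le a^2$, the diagonal contributes $O^*(a^4T)$.

The next claim turns the remaining terms into quadratic forms in the two Hessians. It is essential that $c_i$ and $c_i'$ do not depend on $j$.

\begin{claim}\label{claim:shift}
There are functions $c_1,\dots,c_n$ and $c_1',\dots,c_n'$ on the torus, all $O^*(a^2)$, such that for all $i\ne j$,
\[
\E_\nu X_{ij}=\E_\nu[c_ic_jv_{ij}+c_i'c_j'u_{ij}]+O^*\big(a^4\E_\nu[u_{ij}^2+v_{ij}^2]\big).
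\]
\end{claim}
\begin{proof}
Fix $i\neq j$. The \emph{fiber} of $w$ is the two-dimensional torus $\{w+qe_i+q'e_j:q,q'\in\R\}$. Define
\[
U(w)=\int_0^{2a}\!\!\int_0^{2a}\big(|u_{ij}|+|v_{ij}|\big)(w+qe_i+q'e_j)\,dq\,dq',
\]
which is constant on each fiber. By regularity, $\nu$ varies by a factor of at most $e^{4a}$ on a fiber. Together with Cauchy-Schwarz this gives
\begin{equation}\label{eq:U}
\E_\nu U^2=O^*\big(a^4\E_\nu[u_{ij}^2+v_{ij}^2]\big).
\end{equation}
A \emph{mixed difference} of $u$ is an expression
\[
u(w+qe_i+q'e_j)-u(w+qe_i)-u(w+q'e_j)+u(w),\qquad|q|,|q'|\le a.
\]
It is the integral of $u_{ij}$ over a rectangle in the fiber, so its absolute value is at most $U(w)$. By regularity it is also at most $2a$. The same holds for $v$.

\emph{Step 1: linearizing.} Direct expansion shows that
\[
\frac{\nabla_i\nabla_jF}F=A_iA_j+(1+A_i)(1+A_j)\big(e^{\nabla_i\nabla_ju}-1\big),
\]
and likewise for $G$. Now $\nabla_i\nabla_ju$ is a mixed difference. So $e^{\nabla_i\nabla_ju}-1$ is $O^*(U)$, and it equals $\nabla_i\nabla_ju+O^*(U^2)$. Put $b_i=A_i(1+B_i)$ and $b_i'=B_i(1+A_i)$, which are $O^*(a)$. Multiplying out, we get
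\begin{equation}\label{eq:linear}
X_{ij}=b_ib_j\nabla_i\nabla_jv+b_i'b_j'\nabla_i\nabla_ju+O^*(U^2).
\end{equation}

\emph{Step 2: moving to a common base point.} Write $\nabla_i\nabla_jv$ as an integral of $v_{ij}$ and translate the variable of integration. This gives
\[
\E_\nu[b_ib_j\nabla_i\nabla_jv]=\int_0^a\!\!\int_0^a\E_\nu\left[v_{ij}(w)\,\frac{(b_ib_j\nu)(w-qe_i-q'e_j)}{\nu(w)}\right]dq\,dq'.
\]
Recall that $b_i=(e^{\nabla_iu}-1)e^{\nabla_iv}$. Moving a point by $-q'e_j$ changes $\nabla_iu$ and $\nabla_iv$ by mixed differences. The same holds with $i$ and $j$ exchanged. Thus
\begin{align*}
b_i(w-qe_i-q'e_j)&=b_i(w-qe_i)+O^*(U),\\
b_j(w-qe_i-q'e_j)&=b_j(w-q'e_j)+O^*(U).
\end{align*}
Since $\log\nu$ equals $u+v$ up to a constant, we also have
\[
\frac{\nu(w-qe_i-q'e_j)}{\nu(w)}=\frac{\nu(w-qe_i)}{\nu(w)}\cdot\frac{\nu(w-q'e_j)}{\nu(w)}+O^*(U).
\]
All three quantities, and their approximations, are $O^*(1)$. Their product is therefore
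\[
\frac{(b_i\nu)(w-qe_i)}{\nu(w)}\cdot\frac{(b_j\nu)(w-q'e_j)}{\nu(w)}+O^*(U).
\]
Define
\[
c_i(w)=\int_0^a\frac{(b_i\nu)(w-qe_i)}{\nu(w)}\,dq=O^*(a^2),
\]
which does not depend on $j$. Integrating over $q$ and $q'$, we obtain
\[
\E_\nu[b_ib_j\nabla_i\nabla_jv]=\E_\nu[c_ic_jv_{ij}]+O^*\big(a^2\E_\nu[\,|v_{ij}|\,U]\big).
\]
The error term has the required size by (\ref{eq:U}), because $2a^2|v_{ij}|U\le a^4v_{ij}^2+U^2$. The second term of (\ref{eq:linear}) is handled in the same way, with $c_i'$ defined from $b_i'$. The third term is bounded by (\ref{eq:U}).
\end{proof}

\subsubsection*{Summing Up}
Multiply Claim \ref{claim:shift} by $t_it_j$ and sum over $i\ne j$. By (\ref{eq:energy}), the error terms add up to $O^*(a^4T)$. For the main terms, (\ref{eq:semiconvex}) gives at every point
\[
\sum_{i\ne j}t_it_jc_ic_jv_{ij}\ge-3\sum_it_ic_i^2-\sum_it_i^2c_i^2|v_{ii}|\ge-Ce^{Ca}a^4\Big(T+\sum_it_i^2(1+v_{ii}^2)\Big).
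\]
We have $\sum_it_i^2\le a^2T$, and $\sum_it_i^2\E_\nu v_{ii}^2\le6T$ by (\ref{eq:energy}). So the expectation of the right-hand side is $O^*(a^4T)$. The terms with $c_i'$ and $u$ are bounded in the same way. Inserting these bounds into (\ref{eq:expand}) proves that $(\log Z)''\ge-C_0e^{C_0a}a^4T$. \qed

\end{document}
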